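# A Short LP Rounding Proof for Lower- and Upper-Bounded (Connected) Facility Location with Uniform Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friggstad, Rezapour and Salavatipour gave a bicriteria constant-factor approximation for metric facility location with non-uniform lower bounds and a uniform upper bound $U$ on the loads of open facilities. We give a short, self-contained proof of their theorem. For every fixed $\zeta>1$, we round the natural LP at a loss of $\max\{\zeta+2,10\}$ in cost, relaxing the lower bounds by a factor $\max\{2,\zeta\}$ and the upper bound by a factor $1+1/\zeta$. This is at least as good as the original guarantee for every choice of its parameters. The rounding consists of two greedy passes and a minimum-cost flow.

A short reduction then gives their theorem on the connected variant, for uniform upper bounds and core cables of cost $O(U)$ per unit length.

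**Keywords and phrases** Facility Location; Lower and Upper Bounds; LP Rounding

## 1 Introduction

An instance of *lower- and upper-bounded facility location* (**LUFL**) consists of facilities $F$ and clients $D\neq\emptyset$ in a finite metric space with distances $c$. Facility $i$ has an opening cost $\mu_i\ge0$, an integer lower bound $L_i\ge 0$ and an integer upper bound $U_i\ge1$. A solution opens a set $I\subseteq F$ and chooses an assignment $\sigma:D\to I$ with $L_i\le|\sigma^{-1}(i)|\le U_i$ for all $i\in I$. Its cost is $\sum_{i\in I}\mu_i+\sum_{j\in D}c_{\sigma(j)j}$.

In the *connected* variant (**C-LUFL**), a solution also buys a Steiner tree $T$ on $I$. It pays $M\cdot c(T)$ for it, where $M\ge1$ is part of the input and $c(T)$ is the length of $T$.

Throughout, instances are feasible, $OPT$ is the optimum cost, and upper bounds are *uniform*: $U_i=U$ for all $i$. The lower bounds are arbitrary.

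► **Definition 1** ([3]). A *$(\rho,\alpha,\beta)$-approximation* is a polynomial-time algorithm whose output costs at most $\rho\cdot OPT$ and satisfies $\lfloor L_i/\alpha\rfloor\le|\sigma^{-1}(i)|\le\lceil\beta U\rceil$ for every open facility $i$.

**Related Work.** LP rounding with relaxed capacities goes back to Shmoys, Tardos and Aardal [13]. Lower bounds were introduced by Guha, Meyerson and Munagala [5] and by Karger and Minkoff [9]. With only one kind of bound, true constant-factor approximations are known, for example [2] for uniform capacities and [10] for non-uniform lower bounds.

Friggstad, Rezapour and Salavatipour [3] treated both kinds together. Their main theorem gives, for all $\eta,\zeta>1$, an approximation for LUFL with parameters

$$\left(\max\Big\{\tfrac{(2\zeta+1)(2\eta+1)+\zeta}{\zeta}+4(\eta+1),\ \zeta+\tfrac{2\eta}{\eta-1}\Big\},\quad \max\Big\{\zeta,\tfrac{2\eta}{\eta-1}\Big\},\quad 1+\tfrac1\zeta\right),\tag{1}$$

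where cost is measured against the natural LP. They build Voronoi cells around selected clients. In a cell of small demand they find a suitable facility by a probabilistic argument, and in a cell of large demand they round an extreme point of a second LP. For C-LUFL with $M=O(U)$, they obtain constant cost with the same load guarantees by rounding an LP with cut constraints.

Grover, Gupta and Dabas [4] use the same scheme of cells as a first step when both bounds are uniform. Gupta, Grover and Dabas [6] take a different route and merge a lower-bounded solution with a capacitated one. They meet the lower bounds exactly, which we do not, and exceed $U$ by a factor $2$, or by $1+\varepsilon$ if all $L_i\le U/2$. Their argument calls the algorithms of [2] and [10] as black boxes and gives no bound against the LP.

**Our Results and Techniques.** For a fixed $\zeta>1$, put

$$\rho=\max\{\zeta+2,10\},\qquad\alpha=\max\{2,\zeta\},\qquad\beta=1+1/\zeta .$$

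► **Theorem 2.** *LUFL with uniform upper bounds has a $(\rho,\alpha,\beta)$-approximation. Its cost is at most $\rho$ times the optimum of the natural LP relaxation.*

The first entry of (1) exceeds $\max\{15,\zeta+2\}$ and the second is at least $\alpha$. So Theorem 2 implies (1) for all $\eta,\zeta>1$. It also yields the second main result of [3].

► **Theorem 3.** *For every $\kappa\ge1$, C-LUFL with uniform upper bounds and $M\le\kappa U$ has a $\big(\rho+2+4\alpha\kappa(\rho+1),\,\alpha,\,\beta\big)$-approximation.*

The simplification comes from clustering the *facilities*, in order of their LP cost per unit of demand. The leader of a cluster then has enough clients nearby both to pay for it and to meet half of its lower bound. Hence every leader can be opened, and no facility has to be searched for. One sweep through each cluster opens further facilities as demand accumulates, and the remainder goes to the leader. Clusters of small and large demand are treated alike, there is no second LP, and a single budget per unit of demand pays for everything.

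The individual devices have precedents.

- Selecting disjoint balls around facilities greedily by radius is due to Mettu and Plaxton [11].
- Kao [8], building on Abrams et al. [1], picks facilities by a ratio of the same form as our $r_i$ and gathers demand at them.
- Reserving clients for a center and sweeping its cluster with a bag appears in [6], applied to two integral solutions.
- For Theorem 3, raising loads along a tour is taken from [3], and letting large loads pay for the tree goes back to [5, 9]. Averaging over the shifts of a tour is familiar from vehicle routing [7].

Our contribution is the combination and its analysis. Beyond linear programming and minimum spanning trees, we use only the integrality of flows.

## 2 The LP Relaxation and Preliminary Steps

The natural relaxation minimizes $\mu(y)+c(x)$, where $\mu(y)=\sum_i\mu_iy_i$ and $c(x)=\sum_{i,j}c_{ij}x_{ij}$, subject to

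$$\sum_{i}x_{ij}=1,\qquad 0\le x_{ij}\le y_i\le1,\qquad L_iy_i\le\sum_jx_{ij}\le Uy_i\qquad(i\in F,\ j\in D).\tag{LP}$$

Fix a feasible $(x,y)$ and discard the facilities with $\sum_jx_{ij}=0$. If we scaled $y_i$ up to $1$, facility $i$ would serve an amount $s_{ij}=x_{ij}/y_i$ of client $j$. Its load and assignment cost would be

$$n_i=\sum_js_{ij},\qquad\gamma_i=\sum_jc_{ij}s_{ij}.$$

The constraints give $x_{ij}\le s_{ij}\le1$ and $L_i\le n_i\le U$. Define

$$r_i=\frac{\mu_i+4\gamma_i}{n_i},\qquad B_i=\{j\in D:c_{ij}\le r_i/2\},\qquad m_i=\sum_{j\in B_i}s_{ij}.$$

► **Lemma 4.** *Every facility $i$ satisfies $m_i\ge n_i/2$ and $r_im_i\ge\mu_i+\gamma_i$.*

**Proof.** If $r_i=0$, then $\mu_i=\gamma_i=0$ and $m_i=n_i$. Otherwise, the clients outside $B_i$ show that $r_i(n_i-m_i)\le2\gamma_i$. Subtracting this from $r_in_i=\mu_i+4\gamma_i$ gives $r_im_i\ge\mu_i+2\gamma_i\ge r_in_i/2$, and both claims follow. ◀

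**Algorithm 1: Clustering.** Scan the facilities in nondecreasing order of $r_i$. If some existing leader $\ell$ has $c_{i\ell}\le r_i$, make $i$ a *follower* of one such $\ell$ and set $h(i)=\ell$. Otherwise make $i$ a *leader* and set $h(i)=i$.

By construction, every facility $i$ and any two distinct leaders $\ell,\ell'$ satisfy

$$c_{i\,h(i)}\le r_i,\qquad r_{h(i)}\le r_i,\qquad c_{\ell\ell'}>\max\{r_\ell,r_{\ell'}\}.\tag{2}$$

In particular, the balls $B_\ell$ of the leaders are pairwise disjoint.

► **Lemma 5.** *If $\ell$ is a leader and $j\in B_\ell$, then $r_\ell\le2c_{ij}+2r_i$ for every facility $i$.*

**Proof.** If $h(i)=\ell$, then $r_\ell\le r_i$. Otherwise (2) gives $r_\ell<c_{\ell\,h(i)}\le c_{\ell j}+c_{ij}+c_{i\,h(i)}\le r_\ell/2+c_{ij}+r_i$. ◀

## 3 A Rounding Algorithm for LUFL

Think of $x_{ij}$ as an amount of the demand of client $j$ that *starts* at facility $i$. The algorithm moves this demand between facilities. Let $p_i=r_i+\zeta\mu_i/U$.

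**Algorithm 2: LUFL rounding**

**Step 1.** Run Algorithm 1 and open every leader.

**Step 2.** For each leader $\ell$ and each $j\in B_\ell$, move demand of $j$ from other facilities to $\ell$ until $\ell$ holds an amount $s_{\ell j}$ of it. Call this whole amount *reserved*. (This is possible because $x_{\ell j}\le s_{\ell j}\le1$ and the leaders' balls are disjoint.)

**Step 3.** For each leader $\ell$, take an empty bag and visit the followers of $\ell$ in nonincreasing order of $p_k$. At follower $k$, put all demand held by $k$ into the bag. If the bag now holds at least $U/\zeta$, open $k$ and empty the bag at $k$. Finally, empty the bag at $\ell$.

**Step 4.** Return a cheapest integral assignment that gives each open facility $i$ between $\lfloor L_i/\alpha\rfloor$ and $\lceil\beta U\rceil$ clients.

Applied to an optimal $(x,y)$, the following statement gives Theorem 2.

► **Theorem 2 (restated).** *Given a feasible solution $(x,y)$ of (LP), Algorithm 2 finds in polynomial time a solution with loads between $\lfloor L_i/\alpha\rfloor$ and $\lceil\beta U\rceil$ and cost at most $(\zeta+2)\mu(y)+10\,c(x)$.*

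**Proof.** After Step 3, all demand lies at open facilities. It suffices to bound the loads and cost of this fractional assignment. Indeed, Step 4 is a minimum-cost flow problem with integer bounds. If such a problem has a fractional solution, then an integral solution of no greater cost exists and can be found in polynomial time [12].

*Loads.* After Step 2, each facility $i$ holds at most $s_{ij}$ of each client $j$, so at most $n_i\le U$ in total. Between visits the bag holds less than $U/\zeta$. Hence no final load exceeds $U+U/\zeta$. A leader $\ell$ keeps its reserved demand, which is $m_\ell\ge n_\ell/2\ge L_\ell/2$ by Lemma 4. An open follower $k$ receives at least $U/\zeta\ge L_k/\zeta$.

*Cost.* Give the demand of $j$ that starts at $i$ a budget of

$$b_{ij}=2c_{ij}+r_i+p_i=2c_{ij}+2r_i+\zeta\mu_i/U$$

per unit, which it keeps when it moves. Since $\sum_jx_{ij}=y_in_i$ and $n_i\le U$, the total budget is at most

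$$2c(x)+\sum_iy_i\,(2\mu_i+8\gamma_i+\zeta\mu_i)=(\zeta+2)\mu(y)+10\,c(x).$$

Each unit of demand is of exactly one of three kinds, and we show that the budgets pay for the solution.

1. *Demand reserved at a leader $\ell$.* There are $m_\ell$ such units, and each has budget at least $r_\ell$ by Lemma 5. By Lemma 4, together they have at least $\mu_\ell+\gamma_\ell$. This pays for opening $\ell$ and for assigning them to $\ell$.

2. *Unreserved demand that ends at a leader $\ell$.* Such demand of client $j$ started at some $i$ with $h(i)=\ell$. Its assignment cost per unit is $c_{\ell j}\le c_{ij}+r_i\le b_{ij}$.

3. *Demand that ends at a follower $k$.* Such demand of client $j$ started at a follower $i$ of the same leader, visited no later than $k$. Thus $c_{ik}\le r_i+r_k$ and $p_k\le p_i$. Charge each unit its assignment cost plus $\zeta\mu_k/U$. It can afford this, because
$$c_{kj}+\zeta\mu_k/U\le c_{ij}+r_i+p_k\le c_{ij}+r_i+p_i\le b_{ij}.$$
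Since $k$ receives at least $U/\zeta$ units, the extra charges pay for opening $k$. ◀

## 4 An Approximation Algorithm for C-LUFL

Let $(I^*,\sigma^*,T^*)$ be an optimal solution of C-LUFL, and let $\Delta=\min\{\lceil M\rceil,U\}$. Then $\Delta-1\le M\le\kappa\Delta$.

Suppose first that $|D|<\Delta$. Then any one facility of $I^*$ can serve all clients. Sending them there along $T^*$ adds at most $|D|\,c(T^*)\le Mc(T^*)$ to the assignment cost and makes the tree unnecessary. So the best single-facility solution is optimal, and we find it by enumeration. From now on, assume $|D|\ge\Delta$.

► **Lemma 6.** *With each $L_i$ replaced by $\max\{L_i,\Delta\}$, (LP) has a feasible solution of cost at most $OPT$, the optimum of the C-LUFL instance.*

**Proof.** Walk around $T^*$, using each edge twice, and list the clients in the order in which their facilities are first reached. This identifies $D$ with the integers modulo $|D|$ in such a way that $\sum_jc_{\sigma^*(j)\,\sigma^*(j+1)}\le2c(T^*)$.

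For $t=0,\dots,\Delta-1$, consider the shifted assignment $j\mapsto\sigma^*(j+t)$. It gives each facility $i$ the same load $d_i$ as $\sigma^*$ does. By the triangle inequality, it costs at most $2t\,c(T^*)$ more than $\sigma^*$.

Let $x$ be the average of these $\Delta$ assignments, and let $y_i=\min\{1,d_i/\Delta\}$. The clients $j,\dots,j+\Delta-1$ are distinct, so $x_{ij}\le y_i$. Moreover, $\sum_jx_{ij}=d_i=\max\{d_i,\Delta\}\,y_i$. Whenever $y_i>0$ we have $i\in I^*$, and so $\max\{L_i,\Delta\}\le\max\{d_i,\Delta\}\le U$. Thus $(x,y)$ is feasible.

Finally, $\mu(y)\le\sum_{i\in I^*}\mu_i$, and $c(x)$ exceeds the assignment cost of $\sigma^*$ by at most $(\Delta-1)c(T^*)\le Mc(T^*)$. ◀

**Algorithm 3: C-LUFL rounding.** Solve the LP of Lemma 6 and round it by Algorithm 2, using the raised lower bounds. Close any facility that has no clients. Connect the remaining set $I$ by a minimum spanning tree $T$.

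**Proof of Theorem 3.** By Theorem 2 and Lemma 6, the resulting assignment $\sigma$ has the required loads, and its opening and assignment cost is at most $\rho\cdot OPT$.

Each $i\in I$ serves at least $\max\{1,\lfloor\Delta/\alpha\rfloor\}\ge\Delta/(2\alpha)\ge M/(2\alpha\kappa)$ clients. Each such client $j$ shows that the distance from $i$ to $I^*$ satisfies $c(i,I^*)\le c_{ij}+c_{\sigma^*(j)j}$. Therefore

$$M\sum_{i\in I}c(i,I^*)\le2\alpha\kappa\sum_{j\in D}\big(c_{\sigma(j)j}+c_{\sigma^*(j)j}\big)\le2\alpha\kappa(\rho+1)\,OPT.$$

Joining each $i\in I$ to its nearest facility of $I^*$ extends $T^*$ to a connected graph containing $I$. Doubling its edges and shortcutting gives a spanning tree of $I$ that is at most twice as long. Hence $Mc(T)\le\big(2+4\alpha\kappa(\rho+1)\big)OPT$. ◀

## 5 Conclusion

Both main theorems of [3] follow from one rounding procedure and one budget argument. The intermediate theorems of [3] for infinite capacities, which have their own constants, are not needed and are not reproved here.

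The sweep relies on the upper bounds being uniform. The single threshold $U/\zeta$ is large enough for the lower bound of any facility in a cluster, and small enough to be added to the load of any other. Our argument therefore does not cover non-uniform upper bounds, and it gives no constant ratio for C-LUFL when $M/U$ is unbounded.
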